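# The Minimax Rate for Additive Components over Fixed Permutation Designs with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive regression function of $p$ factors is observed at $n$ design points, and each factor takes each of $n$ equally spaced levels once. The components lie in a Hölder ball of smoothness $\beta>0$, and the errors are normal with variance $\sigma^2\ge0$. For all $n,p\ge2$ we determine the smallest worst-case root integrated mean squared error of a component, over all such nonrandom designs and all estimators. Up to constants depending only on $\beta$, it is
$$\min\{1,\ (\sigma^2/n)^{\beta/(2\beta+1)}+p^{\max(1,\beta)}n^{-\beta}\}.$$
For fixed $\sigma>0$ the pointwise error has the same order. If $\beta\ge1$, no design chosen in advance has a better rate, even with randomization or repeated levels. If $\beta<1$, randomization replaces the last term by $(p/n)^\beta$. For $\beta\ge1$, fixed $\sigma$ and $p\asymp n^{2\beta/(2\beta+1)}$, our design still attains the univariate rate. At that size a randomly drawn Latin hypercube, with or without an underlying orthogonal array, has with high probability a worst-case error of order at least $(\log n)^{1/2-\beta}$.

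**Key Words:** Fixed design additive model; Latin hypercube; Optimal design; Optimal rate of convergence; Randomization.

## 1. INTRODUCTION

Suppose that an experiment with $n$ runs and $p$ factors follows the additive model
$$Y_i=\alpha+\sum_{j=1}^p f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The attraction of this model is that every run gives information about every curve $f_j$. For fixed $p$, Stone (1985) showed that the univariate rate of convergence is attainable, and Horowitz, Klemelä and Mammen (2006) showed that a component can be estimated as well as if the others were known. Growing $p$ was studied by Raskutti, Wainwright and Yu (2012), Wahl (2014), Gregory, Mammen and Wahl (2021), Jirak, Meister and Rohde (2026), and Ferrere, Gamboa and Loubes (2026). These results for growing $p$ concern random covariates.

Baek and Wehrly (1996) asked how the experimenter should choose the covariates. In their permutation design every factor runs through the levels $1/n,\dots,1$, as in the Latin hypercubes of McKay, Beckman and Conover (1979). They proved the univariate rate for a kernel estimator when $p$ is fixed. Their mean squared error is averaged over random permutations, and the variance for one component contains $\sigma^2+\sum_{k\ne j}\int f_k^2$ in place of $\sigma^2$.

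This leaves three questions. How many factors can one permutation design carry, if every curve is to be estimated at the univariate rate whatever the other curves are? Is the averaging over permutations needed? Is a random draw a good way to find the design?

If levels may be repeated, an orthogonal array separates the factors exactly; see Zhang et al. (2023) for its use in additive models. In a permutation design the repeated levels must be spread apart, as in Tang (1993) and He, Cheng and Tang (2018). Each of the other $p-1$ curves then contributes a small error to the estimate of $f_j$, and for a fixed design these errors can all have the same sign. We construct permutations for which, when $\beta\ge1$, their total is no larger than the error already forced by counting degrees of freedom. With the accompanying lower bounds, this answers the three questions at the level of rates.

Several ingredients have precedents. Defining levels by binary linear forms is standard for digital nets, and our bound on Walsh coefficients is a discrete version of those in Dick (2008). The use of nearly balanced binary vectors is in the spirit of Ruzsa (1991) and Alon, Moitra and Sudakov (2013). Linking blocks along a well connected graph is familiar from block designs (Bailey and Cameron 2011). The main new step is Lemma 1.

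Section 2 defines the design and estimator and states the minimax rates. Section 3 treats randomly drawn permutations. Section 4 contains remarks, and the proofs are in the Appendix.

## 2. OPTIMAL PERMUTATION FIXED DESIGNS

A *design* is a matrix $X\in[0,1]^{n\times p}$, possibly random, chosen before the responses are seen. It is a *permutation design* if every column is a permutation of $1/n,\dots,1$. We take $n,p\ge2$ and assume (1.1) with the following conditions.

(A1) The constant $\alpha$ is arbitrary and each $f_j$ belongs to $\mathcal H_\beta$. With $l=\lceil\beta\rceil-1$, this is the class of $f$ on $[0,1]$ with $\int f=0$, $|f|\le1$ and $|f^{(l)}(x)-f^{(l)}(y)|\le|x-y|^{\beta-l}$.

(A2) The errors are independent $N(0,\sigma^2)$ variables, independent of $X$, with $\sigma\ge0$.

The integrated and pointwise risks of a design are
$$R(X)=\max_j\inf_{\hat f_j}\sup\big(E\|\hat f_j-f_j\|_2^2\big)^{1/2},$$
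$$R^*(X)=\max_j\inf_{\hat f_j}\sup\ \sup_{x\in[0,1]}\big(E(\hat f_j(x)-f_j(x))^2\big)^{1/2},$$
where the unmarked supremum is over all $\alpha,f_1,\dots,f_p$ satisfying (A1). For a random design the expectation includes $X$. Clearly $R\le R^*\le1$.

Fix an integer $r\ge\beta$. Positive constants $c,C$ depend only on $\beta$ and $r$ and may change from line to line. The construction starts from the following lemma about vectors over the field $\mathbb F_2$.

**Lemma 1.** Let $D\ge6$, $Q=2^D$ and $p\le Q/4$. There are ordered bases $(g_{k,0},\dots,g_{k,D-1})$ of $\mathbb F_2^D$, $k=1,\dots,p$, with the following property. Put $u_j=g_{j,D-1}$. Let $\tau_{jk}$ be the index of the $r$th nonzero coordinate of $u_j$ in the $k$th basis, or $D$ if there are fewer than $r$ nonzero coordinates. Then
$$\sum_{k\ne j}2^{1.02\,\tau_{jk}}\le C_0Q,\qquad j=1,\dots,p, \tag{2.1}$$
where $C_0\ge1$ depends only on $r$.

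Put $T=8^{\lfloor D/300\rfloor}$ and $b=2^d=Q/(2T)$. We have $d\ge0.99D-1$, while (2.1) gives $\tau_{jk}\le(D+\log_2C_0)/1.02$. Hence there is $D_0\ge300$, depending only on $r$, such that
$$\tau_{jk}<d\quad\text{for all }j\ne k\text{ when }D\ge D_0. \tag{2.2}$$
Take the smallest $D\ge D_0$ with $Q\ge4p$. Then $Q\le Cp$.

**Blocks.** A block is specified by a list $x(0),\dots,x(Q-1)$ of distinct levels. The list consists of $2T$ *segments*, each made of $b$ consecutive levels in increasing order. The block has $Q$ runs, indexed by $y\in\mathbb F_2^D$. In run $y$, factor $k$ is set to
$$x(t_k(y)),\qquad t_k(y)=\sum_{i=0}^{D-1}2^i\,(g_{k,i}\cdot y),$$
where each inner product is read as the integer 0 or 1. Every factor takes every level of the list once. The contrast of the block for factor $j$ is
$$Z=\frac2Q\sum_y(-1)^{u_j\cdot y}\,Y_y. \tag{2.3}$$
It compares the first and second halves of the list.

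**The design.** If $n<rQ$, use any permutation design and estimate by zero. Otherwise let $N$ be the largest square not exceeding $n/(rQ)$, so that $N\ge n/(4rQ)$. Divide $[0,1]$ into $N$ equal bins. Cut the first $rQ$ levels of bin $a$ into consecutive *clusters* $I_{a,0},\dots,I_{a,2r-1}$ of $Q/2$ levels. Each cluster has $T$ segments.

For every square $N$ there are eight permutations of $N$ points whose average permutation matrix is symmetric and has norm at most $5\sqrt2/8$ on vectors with sum zero (Gabber and Galil 1981; Hoory, Linial and Wigderson 2006, Theorem 8.2). Let $\gamma_1,\dots,\gamma_T$ be their compositions of length $\lfloor D/300\rfloor$, acting on the bins. Bin $a$ receives $r$ blocks:

- For $s=1,\dots,r-1$, a *local block* has the list $I_{a,2s}$ followed by $I_{a,2s+1}$.
- One *link block* has the list $I_{a,0}$ followed by $J_a$. Here $J_a$ consists of the $t$th segment of $I_{\gamma_t(a),1}$ for $t=1,\dots,T$.

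The lists are disjoint because each $\gamma_t$ is a permutation. For every unused level $x$, add the run $(x,\dots,x)$. This gives a nonrandom permutation design $X^\circ$ that depends only on $n$, $p$ and $r$.

**The estimator.** Write $\bar f(I)$ for the mean of $f$ over a set $I$ of levels. For $x$ in bin $a$ there are coefficients with $|\kappa_s(x)|\le C$ such that
$$q(x)-\bar q(I_{a,0})=\sum_{s=1}^{r-1}\kappa_s(x)\{\bar q(I_{a,2s})-\bar q(I_{a,2s+1})\} \tag{2.4}$$
for all polynomials $q$ of degree less than $r$. This is verified in the Appendix.

Let $(Pv)_a=T^{-1}\sum_tv_{\gamma_t(a)}$. Let $\Pi$ be the $N\times N$ matrix with all entries $1/N$, and put $H=\sum_{k\ge0}(P^k-\Pi)$. For factor $j$, denote the link contrast of bin $a$ by $Z_{a,0}$ and its local contrasts by $Z_{a,s}$. For $x$ in bin $a$ define
$$G(x)=\sum_{s=1}^{r-1}\kappa_s(x)Z_{a,s},\qquad W_a=Z_{a,0}+\bar G(J_a),\qquad \tilde f(x)=(HW)_a+G(x).$$
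We smooth $\tilde f$ in the manner of Gasser and Müller (1979):
$$\hat f_j(x)=\int_0^1K_\lambda(x,t)\tilde f(t)\,dt-\int_0^1\tilde f(t)\,dt,\qquad 0<\lambda\le1. \tag{2.5}$$
The kernel vanishes for $|t-x|>\lambda$, is bounded by $C/\lambda$, and reproduces polynomials of degree less than $r$. An example is the projection kernel onto these polynomials on the interval of length $\lambda$ starting at $\min(x,1-\lambda)$. If $\sigma=0$ we use $\hat f_j=\tilde f-\int\tilde f$.

To state the results, put
$$\rho=(\sigma^2/n)^{\beta/(2\beta+1)},\qquad \delta=p^{\max(1,\beta)}n^{-\beta},\qquad \Lambda=1+\frac{\log n}{\log p}.$$

**Theorem 1.** Assume (A1) and (A2). For all $n,p\ge2$, $0<\beta\le r$ and $\sigma\ge0$,
$$R(X^\circ)\le C\min\{1,\rho+\delta\},\qquad R^*(X^\circ)\le C\min\{1,\rho+\Lambda\delta\}. \tag{2.6}$$
Conversely, every nonrandom permutation design $X$ satisfies
$$R(X)\ge c\min\{1,\rho+\delta\}. \tag{2.7}$$

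The next theorem shows what is gained by enlarging the class of designs.

**Theorem 2.** Assume (A1) and (A2). Every design $X$, random or not and with arbitrary levels, satisfies
$$R(X)\ge c\min\{1,\rho+(p/n)^\beta\}. \tag{2.8}$$
There is a permutation design for which (2.6) holds with $\delta$ replaced by $(p/n)^\beta$. For $\beta\ge1$ it is $X^\circ$. For $\beta<1$ it is obtained from $X^\circ$ by shuffling the levels at random within each segment, independently for each segment and factor.

**Corollary 1.** Assume (A1) and (A2), fix $\beta$ and $\sigma>0$, and let $p$ depend on $n$. The following statements hold for both $R$ and $R^*$, with constants that may also depend on $\sigma$.

(a) The smallest risk of a nonrandom permutation design is of order $\min\{1,n^{-\beta/(2\beta+1)}+\delta\}$.

(b) A nonrandom permutation design can attain the univariate rate $n^{-\beta/(2\beta+1)}$ if and only if
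$$p=O\big(n^{2\beta\min(1,\beta)/(2\beta+1)}\big).$$

(c) For random permutation designs, and also for arbitrary designs, the corresponding condition is $p=O(n^{2\beta/(2\beta+1)})$.

Thus, for Lipschitz or smoother curves, neither the permutation constraint nor the absence of randomization affects the rate. For rougher curves, randomization increases the possible number of factors by a power of $n$. At $\beta=1/2$, for example, it increases from order $n^{1/4}$ to order $n^{1/2}$.

**Remark 1.** The factor $\Lambda$ cannot be omitted uniformly in $\sigma$. If $p=2$, $\sigma=0$, $\beta\ge1$ and $n$ is large, every nonrandom permutation design has $R^*(X)\ge cn^{-\beta}\log n$. This matches (2.6).

## 3. RANDOMLY DRAWN PERMUTATIONS

We compare $X^\circ$ with the usual constructions. Take an orthogonal array of strength two with $n$ rows, $p$ columns and $M\ge1$ symbols. This means that in any two columns each ordered pair of symbols occurs $n/M^2$ times. Call the $m=n/M$ runs with symbol $s$ in column $k$ a *cell* of factor $k$. Give them the levels $((s-1)m+1)/n,\dots,sm/n$ in uniformly random order, independently for all cells and factors.

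For $M=1$ this is the design of Baek and Wehrly (1996). For $M\ge2$ it is the construction of Tang (1993). We draw the design once and then treat it as fixed.

**Theorem 3.** Assume (A1) and (A2), let $n\ge C$ and $C\log n\le p\le n$, and put
$$\Gamma=p^{\beta+1/2}\,n^{-\beta}(\log n)^{1/2-\beta}.$$
With probability at least $1-C/n$, the realized design, regarded as nonrandom, satisfies
$$R(X)\ge c\min(1,\Gamma) \tag{3.1}$$
and, if also $p\ge n^{\beta/(2\beta+1)}\log^2n$,
$$R^*(X)\ge c\,\{\min(1,\Gamma)\}^{2\beta/(2\beta+1)}. \tag{3.2}$$
These bounds hold for every $\sigma\ge0$ and every underlying array.

Let $\beta>1$ and fix $\sigma>0$. By (3.2), these designs lose the univariate pointwise rate once $p$ is of larger order than $(n\log n)^{(2\beta-1)/(2\beta+1)}$. For $\beta=2$ they can carry at most of order $(n\log n)^{3/5}$ factors, whereas $X^\circ$ carries of order $n^{4/5}$. At $p\asymp n^{4/5}$ we have $R(X^\circ)\le Cn^{-2/5}$ for $\sigma=1$, while (3.1) gives $R(X)\ge c(\log n)^{-3/2}$. Since $R$ already minimizes over estimators, the difference is due to the design.

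## 4. CONCLUDING REMARKS

We have found the minimax rate for a component over all nonrandom permutation designs, and with it the largest order of $p$ compatible with the univariate rate. Randomization can improve the integrated rate exactly when $\beta<1$.

The results concern rates. The constants supplied by the proof of Lemma 1 are very large, and finding good designs of moderate size is a separate problem. Theorem 3 is a lower bound for the worst case of a realized design. We do not claim that it is sharp, and it does not apply to the risk averaged over permutations that Baek and Wehrly (1996) computed.

## 5. APPENDIX: PROOFS

Standard concentration, symmetrization and contraction inequalities are used as in Boucheron, Lugosi and Massart (2013).

**Proof of Lemma 1.**

Let $|u|_t$ be the number of ones among the first $t$ entries of $u$, and put
$$S=\{u\in\mathbb F_2^D:\ 0.4t-2\le|u|_t\le0.6t+2\ \text{ for all }t\le D\}.$$
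For uniform $u$, Hoeffding's lemma shows that $\exp\{\pm0.8(|u|_t-t/2)-0.08t\}$ are supermartingales in $t$. The maximal inequality gives $\Pr(u\notin S)\le2e^{-1.6}<1/2$. So $|S|\ge Q/2$. Also $0\notin S$, since $D\ge6$.

Fix $u\in S$. Let $A$ be its support and let $z_0<\dots<z_{m-1}$ be the positions of its zeros. Let $\xi_0,\dots,\xi_{D-2}$ be independent and uniform on the vectors supported in $A$. With $e_z$ denoting a unit vector, put
$$g_i=e_{z_i}+\xi_i\ \ (i<m),\qquad g_i=\xi_i\ \ (m\le i\le D-2),\qquad g_{D-1}=u.$$
These vectors form a basis exactly when $\xi_m,\dots,\xi_{D-2},u$ span the vectors supported in $A$. This has probability $\prod_{k=1}^{|A|-1}(1-2^{-k})>1/4$.

Let $\nu=(\nu_0,\dots,\nu_{D-1})$ be different from $0$ and $(0,\dots,0,1)$, and put $v(\nu)=\sum\nu_ig_i$. The entries of $v(\nu)$ on $A$ are independent fair bits, and its entry at $z_i$ is $\nu_i$. Let $t=\tau(\nu)$ be the index of the $r$th nonzero entry of $\nu$, or $D$ if there is none.

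Consider the first $t$ positions. Those outside $A$ are among the $z_i$ with $i<t$, so $v(\nu)$ has at most $r-1$ ones there. At most $\min(t,0.6t+2)$ of the positions lie in $A$. For $v(\nu)$ to belong to $S$, the binomial number of ones in these positions must exceed its mean by at least $0.1t-r-2$. The exponential Markov inequality with parameter $0.4$ gives
$$\Pr\{v(\nu)\in S\}\le\exp\{0.02t-0.4(0.1t-r-2)\}=e^{0.4(r+2)}e^{-t/50}.$$

At most $(t+1)^{r-1}2^{D-t}$ vectors $\nu$ have $\tau(\nu)=t$. Therefore
$$E\sum_\nu2^{1.02\tau(\nu)}I\{v(\nu)\in S\}\le Qe^{0.4(r+2)}\sum_{t\ge0}(t+1)^{r-1}(2/e)^{t/50}=C_1Q,$$
where $C_1<\infty$ depends only on $r$. Hence some outcome is a basis for which the sum is at most $4C_1Q$. Fix one such basis for each $u\in S$.

Every $v\in S\setminus\{u\}$ equals $v(\nu)$ for exactly one of the above $\nu$. Write $\tau_u(v)=\tau(\nu)$. Summing over $u$, we obtain
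$$\sum_{v\in S}\ \sum_{u\in S\setminus\{v\}}2^{1.02\tau_u(v)}\le4C_1Q|S|.$$
For at least $|S|/2\ge Q/4$ vectors $v$, the inner sum is at most $8C_1Q$. Choose $u_1,\dots,u_p$ among them, together with their bases. ∎

**Proof of the upper bounds in Theorem 1.**

If $n<rQ$ or $\sigma^2>n$, then $\rho+\delta\ge c$ and the zero estimator suffices. We exclude these cases.

*Step 1. One block.* The contrast (2.3) has variance $4\sigma^2/Q$, and $\alpha$ cancels from it. Since $u_j\cdot y$ is the leading digit of $t_j(y)$, factor $j$ contributes the mean of $f_j$ over the first half of the list minus its mean over the second half. We claim that the total contribution $\zeta$ of the other factors satisfies
$$|\zeta|\le C\delta. \tag{5.1}$$

For $k\ne j$ write $u_j=\sum_i\nu_ig_{k,i}$. Then
$$(-1)^{u_j\cdot y}=\prod_i(-1)^{\nu_it_i},$$
where the $t_i$ are the binary digits of $t_k(y)$. Let $i_0<\dots<i_l$ be the first $l+1\le r$ indices with $\nu_i=1$. By (2.2), $i_l\le\tau_{jk}<d$. Changing these digits therefore moves the level within one segment, by the steps $h_s=2^{i_s}/n$.

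Sum over these $l+1$ digits with the others held fixed. The result is $\pm\nabla_{h_0}\cdots\nabla_{h_l}f_k(x)$ for some $x$, where $\nabla_hf(x)=f(x+h)-f(x)$. Writing the first $l$ differences as an integral of $f_k^{(l)}$, we bound its absolute value by
$$h_0\cdots h_{l-1}h_l^{\beta-l}\le(2^{\tau_{jk}}/n)^\beta.$$
There are $Q/2^{l+1}$ such sums. By (2.1),
$$|\zeta|\le n^{-\beta}\sum_{k\ne j}2^{\beta\tau_{jk}}\le n^{-\beta}\Big(\sum_{k\ne j}2^{\tau_{jk}}\Big)^{\max(1,\beta)}\le n^{-\beta}(C_0Q)^{\max(1,\beta)}.$$
This proves (5.1).

*Step 2. One bin.* We first verify (2.4). Measure length from the first level of the bin in units of $Q/(2n)$. The bin then has length at most $8r$, and $\bar q(I_{a,s})=q_1(s)$, where $q_1(z)=\int q(z+w)\,d\omega(w)$ for a probability measure $\omega$ on $[0,1]$.

In the monomial basis, the map $q\mapsto q_1$ is triangular with unit diagonal and bounded entries. Its inverse is therefore bounded. The polynomial $q_1(z)-q_1(z+1)$ has degree at most $r-2$, so it is determined by its values at $z=2,4,\dots,2r-2$. It determines $q_1$, and hence $q$, up to a constant. All these linear maps have norms bounded in terms of $r$, which gives (2.4). For $r=1$ both sides are zero.

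Put $v_a=\bar f_j(I_{a,0})$. On each bin, $f_j$ differs from a Taylor polynomial of degree $l$ by at most $CN^{-\beta}\le C(p/n)^\beta\le C\delta$. Hence (2.4) and (5.1) give
$$|EG(x)-\{f_j(x)-v_a\}|\le C\delta\quad\text{for }x\text{ in bin }a. \tag{5.2}$$

*Step 3. Linking the bins.* By (5.1) and (5.2),
$$EZ_{a,0}=v_a-\bar f_j(J_a)+O(\delta),\qquad E\bar G(J_a)=\bar f_j(J_a)-(Pv)_a+O(\delta).$$
So $EW=(I-P)v+O(\delta)$ in every coordinate.

The matrix $P$ is doubly stochastic. On vectors with sum zero its norm is at most $\mu=(5\sqrt2/8)^{\lfloor D/300\rfloor}$. Thus $H(I-P)=I-\Pi$, and
$$\|H\|_{2\to2}\le\frac1{1-\mu}\le C,\qquad \|H\|_{\infty\to\infty}\le\sum_{k\ge0}\min(2,\sqrt N\mu^k)\le C\Lambda. \tag{5.3}$$
The last inequality uses $\log(1/\mu)\ge cD\ge c\log p$. It follows that
$$E\tilde f=f_j-N^{-1}\sum_av_a+e,\qquad \|e\|_2\le C\delta,\qquad \|e\|_\infty\le C\Lambda\delta. \tag{5.4}$$

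Let $Z$ now denote the vector of all $rN$ contrasts for factor $j$, and put $z_a=\max_s|Z_{a,s}|$. We have $|G|\le Cz_a$ on bin $a$ and $|W_a|\le z_a+C(Pz)_a$. By (5.3), the linear map $Z\mapsto\tilde f$ satisfies
$$\|\tilde f\|_2\le CN^{-1/2}\|Z\|_2,\qquad \|\tilde f\|_\infty\le C\Lambda\|Z\|_\infty. \tag{5.5}$$

*Step 4. Smoothing.* The integral operator $K_\lambda$ has norm at most $C$ on $L^\infty$, and on $L^2$ by Schur's test. Also $\|K_\lambda f_j-f_j\|_\infty\le C\lambda^\beta$. Since $\int f_j=0$, (5.4) gives
$$E\hat f_j=K_\lambda f_j+K_\lambda e-\int e.$$
The bias is thus at most $C(\lambda^\beta+\delta)$ in $L^2$ and at most $C(\lambda^\beta+\Lambda\delta)$ at every point.

By (5.5) and $\|K_\lambda(x,\cdot)-1\|_2\le C\lambda^{-1/2}$, the estimate $\hat f_j(x)$ is a linear form in $Z$ of Euclidean norm at most $C(N\lambda)^{-1/2}$. The contrasts are independent, so
$$\operatorname{Var}\hat f_j(x)\le\frac{C\sigma^2}{QN\lambda}\le\frac{C\sigma^2}{n\lambda}.$$
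Take $\lambda=(\sigma^2/n)^{1/(2\beta+1)}$, or use (5.4) directly if $\sigma=0$. Together with $R\le R^*\le1$, this proves (2.6). ∎

**Proof of the lower bounds in Theorems 1 and 2.**

Fix an infinitely differentiable $\phi$ supported in $[1/16,15/16]$, with $|\phi|\le1$, $\phi(1-t)=-\phi(t)$ and $\phi=1$ on $[1/8,3/8]$. For $h\le1$, any sum of translates of $\phi(\cdot/h)$ on nonoverlapping intervals of length $h$ belongs to $\mathcal H_\beta$, provided the supports lie in $[0,1]$ and the coefficients are bounded by $c_0h^\beta$. Here $c_0\le1$ depends only on $\beta$.

For an integer $k_0\ge1$ take $\alpha=0$ and
$$f_j(x)=c_0k_0^{-\beta}\sum_{s=1}^{k_0}\theta_{js}\,\phi(k_0x-s+1).$$
Let the $\theta_{js}$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Conditionally on the design, $Y=B\theta+\varepsilon$, where $B$ has $n$ rows and the sum of its squared entries is at most $npk_0^{-2\beta}$.

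The van Trees inequality (Gill and Levit 1995) gives, for every estimator $\hat\theta$ and unit vector $w$,
$$E\{w^T(\hat\theta-\theta)\}^2\ge(\pi^2+\|Bw\|_2^2/\sigma^2)^{-1}.$$
If $Bw=0$, the bound $\pi^{-2}$ also holds when $\sigma=0$. Indeed, the data are then constant along lines in direction $w$, so the same integration by parts against the prior applies. We make two choices of $k_0$.

- If $k_0=\lceil2n/p\rceil$, the null space of $B$ has dimension at least $pk_0/2$. Sum over an orthonormal basis of it.
- If $\sigma>0$ and $k_0=\lceil(n/\sigma^2)^{1/(2\beta+1)}\rceil$, the average of $\|Bw\|_2^2/\sigma^2$ over the coordinate vectors is at most one. Sum over these and apply Jensen's inequality.

In both cases $E\|\hat\theta-\theta\|_2^2\ge cpk_0$. Projecting each $\hat f_j$ on the span of the bumps gives
$$\sum_jE\|\hat f_j-f_j\|_2^2\ge cpk_0^{-2\beta}.$$
This remains true after averaging over the design. Hence $R(X)\ge ck_0^{-\beta}$ for both choices, which proves (2.8).

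Now let $X$ be a nonrandom permutation design. Let $\psi$ be smooth, even and supported in $(-1/2,1/2)$, with $\psi(0)=1$ and $\int\psi=0$. Put $\eta=c\min\{1,(p-1)n^{-\beta}\}$, $f_1=\eta\phi$ and
$$f_k(x)=-\frac1{p-1}\sum_{i=1}^nf_1(X_{i1})\,\psi(n(x-X_{ik})),\qquad k\ge2.$$
For small $c$ these functions belong to $\mathcal H_\beta$; the half bump at $x=1$ has integral zero because $\psi$ is even. Their sum vanishes at every run. The data cannot distinguish them from their negatives, so $R(X)\ge\eta\|\phi\|_2$. With (2.8), this proves (2.7). ∎

**Proof of the upper bound in Theorem 2.**

Only $\beta<1$ needs proof. We use the same estimator. Shuffling within segments changes neither the noise term nor the contribution of factor $j$ to (2.3).

Let $k\ne j$. By (2.2), the signs $(-1)^{u_j\cdot y}$ sum to zero over the runs whose $k$th level lies in a given segment. After shuffling, the signed sum of $f_k$ over these runs has mean zero. If $a_1,\dots,a_b$ are the values of $f_k$ on the segment, its variance is
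$$\frac b{b-1}\sum_i(a_i-\bar a)^2\le2b(b/n)^{2\beta}.$$
These sums are independent over segments and factors. So in each block
$$E\zeta^2\le\frac4{Q^2}\cdot p\cdot\frac Qb\cdot2b(b/n)^{2\beta}\le C(p/n)^{2\beta}.$$

With the terms $\zeta$ removed, the proof of (2.6) applies with $(p/n)^\beta$ in place of $\delta$. By linearity, (5.5) and Minkowski's inequality, these terms add at most $C(p/n)^\beta$ to the integrated risk and $C\Lambda(p/n)^\beta$ to the pointwise risk. ∎

**Proof of Corollary 1.**

Put $a=\beta\min(1,\beta)/(2\beta+1)$. If $p>n^a$, then $\Lambda\le1+1/a$. If $p\le n^a$, then
$$\Lambda(p/n)^\beta\le\Lambda\delta\le Cn^{-(\beta^2+\beta)/(2\beta+1)}\log n\le Cn^{-\beta/(2\beta+1)}.$$
For fixed $\sigma>0$, the factor $\Lambda$ may therefore be dropped from Theorems 1 and 2. This gives (a). Comparing $\delta$ and $(p/n)^\beta$ with $n^{-\beta/(2\beta+1)}$ gives (b) and (c). ∎

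**Proof of Remark 1.**

Join two runs if their levels are adjacent in either factor. Let $v_i$ be the graph distance from run 1 to run $i$, truncated at $\log n$. All degrees are at most four, so the mean of the $v_i$ is at least $c\log n$.

For $k=1,2$ put $F_k(X_{ik})=v_i$. Join adjacent values by a fixed smooth symmetric step that is flat near its ends, and take $F_k$ constant on $[0,1/n]$. Adjacent values differ by at most one, so $|F_k^{(s)}|\le Cn^s$ for $1\le s\le l+1$. Since $\beta\ge1$, the functions
$$f_k=(-1)^kcn^{-\beta}\Big(F_k-\int F_k\Big)$$
belong to $\mathcal H_\beta$ for small $c$. Their sum is constant on the design and can be cancelled by $\alpha$. Comparing them with their negatives gives $R^*(X)\ge|f_1(X_{11})|\ge cn^{-\beta}\log n$. ∎

**Proof of Theorem 3.**

We show that a bump in $f_1$ can be cancelled at every run by much smaller bumps in the other components. The symmetrization in Step 2 is a standard method for $\ell_1$ embeddings; see Plan and Vershynin (2014).

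Put $L=\log n$. In this proof let $b=8\lfloor\epsilon p/L\rfloor$, where $\epsilon\le1/256$ is a small absolute constant and $p\ge L/\epsilon$. The cell size satisfies $m\ge p/2\ge b$. For $M=1$ this follows from $p\le n$. For $M\ge2$ it follows from $p(M-1)\le n$, which holds because the contrast spaces of the columns are orthogonal.

*Step 1. A graph on the runs.* For each factor $k\ge2$, cut the levels of each cell into $\lfloor m/b\rfloor$ *windows* of $b$ consecutive levels and a remainder. In a window, pair position $s$ with position $b+1-s$. Call the pair of runs at these positions an *edge* if $b/8<s\le3b/8$. The edges of one factor form a uniformly random matching within each cell, covering a fraction $\theta\in[1/4,1/2]$ of its runs.

Let $\mathcal L_k$ be the Laplacian of this matching, and let $\Pi_k$ average over the cells of factor $k$. Then
$$\|\mathcal L_k\|\le2,\qquad E\mathcal L_k=\frac{\theta m}{m-1}(I-\Pi_k).$$
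On $V=\{w\in\mathbb R^n:\sum w_i=0\}$ the $\Pi_k$ are mutually orthogonal projections. Hence $\sum_{k\ge2}E\mathcal L_k\succeq(p/8)I$ on $V$.

We use the matrix Chernoff inequality (Tropp 2012). For independent positive semidefinite matrices of order at most $n$ and norm at most 2, with expected sum at least $tI$, the smallest eigenvalue of the sum is at least $t/2$ except with probability $ne^{-t/16}$. Thus $\sum\mathcal L_k\succeq(p/16)I$ on $V$ with probability at least $1-1/n$.

On this event, at least $p|U|(n-|U|)/(16n)$ edges leave any set $U$ of runs, counted with multiplicity. In particular all degrees are at least $p/32$. Integrating over the level sets of $w\in V$ gives
$$\sum_{\text{edges}}|w_i-w_{i'}|\ge\frac p{16n}\sum_{i<i'}|w_i-w_{i'}|\ge\frac p{32}\|w\|_1. \tag{5.6}$$

*Step 2. A uniform inequality.* For a window $\omega$, let $\phi_\omega\in V$ equal $\phi((s-1/2)/b)$ at the run in position $s$, and zero outside the window. Put
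$$F(w)=\sum_\omega|\langle w,\phi_\omega\rangle|.$$
Condition on everything except the order of the two runs within each pair. These orders are independent fair signs. Let $\bar F$ be the conditional expectation of $F$. Khintchine's inequality gives
$$\bar F(w)\ge c\sum_\omega\Big\{\sum_{\text{edges in }\omega}(w_i-w_{i'})^2\Big\}^{1/2}. \tag{5.7}$$
By the Cauchy–Schwarz inequality and (5.6),
$$\bar F(w)\ge cpb^{-1/2}\|w\|_1,\qquad w\in V. \tag{5.8}$$

The $\phi_\omega$ are conditionally independent, and each run lies in at most $p$ windows. With further independent fair signs $\xi_\omega$, symmetrization and contraction give, conditionally,
$$E\sup_{\|w\|_1\le1}\{\bar F(w)-F(w)\}\le2E\Big\|\sum_\omega\xi_\omega\phi_\omega\Big\|_\infty\le2\sqrt{2p\log(2n)}.$$
When $\|w\|_1\le1$, each factor contributes a number in $[0,1]$ to $F(w)$. By the bounded differences inequality over factors, the supremum is at most $C\sqrt{pL}$ except with probability $n^{-2}$.

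The constants so far are absolute, and $bL/p\le8\epsilon$. For small $\epsilon$, (5.8) therefore yields
$$F(w)\ge\bar F(w)/2\quad\text{for all }w\in V. \tag{5.9}$$

*Step 3. Localization.* Let $h\le1$ with $nh$ an integer, and let $A=\{i:X_{i1}\le h\}$. We claim that if $h=1$ or $bh\ge L$, then with probability at least $1-C/n$,
$$\sum_{i\in A}|w_i|\le\frac{C\sqrt{bh}}p\,F(w)\quad\text{for all }w\in V. \tag{5.10}$$
For $h=1$ this follows from (5.8) and (5.9). Suppose that $bh\ge L$.

A sum of independent Bernoulli variables, or a nonnegative constant plus a hypergeometric variable, with mean at most $t$ exceeds $8t$ with probability at most $(e/8)^{8t}$. This is at most $n^{-8}$ when $t\ge L$. We apply this bound to at most $3n^2$ counts.

The set $A$ consists of whole cells of factor 1 and a uniformly random subset of at most one further cell. Its intersection with a cell of another factor has mean size $hm$. So, outside an event of the stated probability, every such cell contains at most $8hm$ runs of $A$. Given this, the same bound shows that every window contains at most $64hb$ runs of $A$, and that every run has at most $64hp$ edges into $A$.

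Using the lower bound on the degrees, we obtain
$$2\sum_{\text{edges meeting }A}|w_i-w_{i'}|\ \ge\ \sum_{i\in A}\sum_{i'\sim i}(|w_i|-|w_{i'}|)\ \ge\ \frac p{32}\sum_{i\in A}|w_i|-64hp\|w\|_1.$$
Each window has at most $64hb$ edges meeting $A$. By (5.7), the left side is at most $C\sqrt{bh}\,\bar F(w)$. By (5.8), $hp\|w\|_1\le C\sqrt{bh}\,\bar F(w)$. Now (5.9) gives (5.10).

*Step 4. Cancellation.* For large $n$ we have $nh\ge8$. Put $g(x)=\phi((x-1/(2n))/h)$. The vector $\mathbf g=(g(X_{i1}))_i$ lies in $V$, is supported on $A$, and has entries bounded by one.

The function $F$ is the support function of the compact convex set $\{\sum_\omega a_\omega\phi_\omega:|a_\omega|\le1\}\subset V$. By (5.10) and the separation theorem,
$$\mathbf g=\sum_\omega a_\omega\phi_\omega\quad\text{for some coefficients with }|a_\omega|\le C\sqrt{bh}/p.$$

Each $\phi_\omega$ is the vector of values of a translate of $\phi(nx/b)$ in the corresponding factor. Its support lies in $[0,1]$ because $b\ge8$. Put $f_1=\eta g$. For $k\ge2$, let $f_k$ be the sum of the translates for factor $k$, with coefficients $-\eta a_\omega$. Since $pb^{-1/2}(b/n)^\beta\asymp\Gamma$, all these functions belong to $\mathcal H_\beta$ when
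$$\eta=c\min(h^\beta,\ \Gamma h^{-1/2}).$$
Their sum vanishes at every run. Comparing them with their negatives gives $R(X)\ge\eta\|g\|_2$ and $R^*(X)\ge\eta$.

The choice $h=1$ proves (3.1). For (3.2), take
$$h=\frac1n\big\lceil n\min(1,\Gamma^{2/(2\beta+1)})\big\rceil.$$
We have $\Gamma^{2/(2\beta+1)}\ge pn^{-2\beta/(2\beta+1)}/L$ and $b\ge4\epsilon p/L$. The additional assumption on $p$ therefore gives $bh\ge4\epsilon\min(p/L,L^2)\ge L$ for large $n$. So (5.10) applies, and $\eta\ge c\{\min(1,\Gamma)\}^{2\beta/(2\beta+1)}$. ∎
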